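# Near-Minimax Finite-Time Performance of the Robust Variable Step-Size NLMS Algorithm on a Long Gaussian Delay Line With Arbitrary Input-Independent Outliers

Claude

*Autonomous unpublished manuscript*

***Abstract*—The robust variable step-size NLMS algorithm limits the energy of each update by a decreasing sequence $\delta_i$. We analyze it, unmodified, over $n$ iterations and without the independence assumption. The input is a stationary Gaussian signal with exponentially decaying memory and a spectrum bounded away from zero. The filter length $M\le n$ is at least polylogarithmic in $n$, the memory of the delta recursion is a large enough constant times $M$, and $\delta_0$ is not too small. At any fixed confidence level, and up to logarithmic factors, we prove two results. First, for every noise independent of the input, the squared misalignment is at most $n\delta_n$. Second, let the noise be white Gaussian of power $\sigma_b^2\ge0$ plus any fixed sequence whose magnitude is at most $\sigma_b$ on an unknown, arbitrarily placed fraction $\beta$ of the samples. Then the squared misalignment is bounded by a transient that decays geometrically at rate $\beta^2/M$, plus the minimax term $\sigma_b^2M/(\beta^2n)$. A bank of such filters recovers from abrupt system changes with a bound of the same form.**

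***Index Terms*—Adaptive filtering, double-talk, finite-time analysis, impulsive noise, normalized least-mean-square (NLMS) algorithm, tapped delay line.**

## I. Introduction

Robust adaptive filters are meant for noise that is hard to model, such as impulses, bursts, or speech missed by a double-talk detector [1], [2]. Rey Vega, Rey, Benesty, and Tressens [1] proposed to bound the energy of each update by a running average $\delta_i$ of the previous update energies. The resulting robust variable step-size NLMS (RVSS-NLMS) algorithm uses no noise statistics.

As its authors point out, the constraint by itself guarantees nothing about the error. Their predictions of the error assume i.i.d. noise and rest on approximations: a Gaussian *a priori* error as in [3], independent regressors, and a nearly deterministic $\delta_i$. They also show that $\delta_i\to0$ almost surely under a mixing hypothesis. The central question remains open. Since $\delta_i$ never increases, it might freeze the filter too early, and it might also shrink too slowly. Does it shrink at the right speed when the noise follows no model?

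We show that it does, up to logarithmic factors, for a long Gaussian delay line, a noise independent of the input, and a long enough memory in the delta recursion. Theorem 1 turns $\delta_i$ into an observable bound on the misalignment, valid for every such noise. Theorem 2 shows that this bound falls geometrically to the minimax level when enough noise samples have a chance of being small. The other samples are unrestricted in size, sign, and position, and may be the vast majority.

The closest results come from robust regression with *independent* regressors. For an inlier fraction $\beta$, d'Orsi, Novikov, and Steurer [4] obtain the optimal error $M/(\beta^2n)$ with a batch Huber estimator whose threshold matches the inlier level. Pesme and Flammarion [5] obtain this leading term online for i.i.d. outliers, but the initial error is forgotten only polynomially. Jeong, Needell, and Rebrova [6] prove nearly geometric convergence without background noise, using steps set from the corruption rate and the horizon. Shen, Xia, and Zhou [7] obtain both phases, using steps that depend on the unknown error and the noise density.

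For dependent or fixed regressors, Xu, Bai, and Cho [8] study batch $L_1$ estimation with Toeplitz data, and Hashemi, Yin, and Wang [9] study sign algorithms for small step-sizes. Shvaiko and Rebrova [10] remove the noise floor of quantile Kaczmarz methods when corruptions are sparse and large and equations can be measured again. We know of no earlier online guarantee that combines a geometric transient, a near-minimax floor, and arbitrarily placed outliers of unknown proportion.

The proof rests on a balance. The delta sequence shrinks only at iterations that use the NLMS update, and by Gaussian integration by parts the mean contraction of the misalignment is proportional to the number of those same iterations. For independent data, this link is familiar from Price's theorem [11] and from recursive quantile estimation [12]. On a delay line, each input sample also affects the filter through many earlier updates, so we differentiate the whole recursion.

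Finally, we fix the notation. The unknown system is $\mathbf w\in\mathbb R^M$, the regressor is $\mathbf x_i=(x_i,\dots,x_{i-M+1})^T$, and the observed output is $d_i=\mathbf x_i^T\mathbf w+v_i$. The estimate is $\hat{\mathbf w}_i$, the error is $e_i=d_i-\mathbf x_i^T\hat{\mathbf w}_{i-1}$, and the misalignment is $\tilde{\mathbf w}_i=\mathbf w-\hat{\mathbf w}_i$. We write $[z]_r$ for $z$ clipped to $[-r,r]$, componentwise for vectors. For matrices, $\|\cdot\|$ is the spectral norm, while $\|\cdot\|_F$ and $\langle\cdot,\cdot\rangle$ are the Frobenius norm and inner product.

## II. The Algorithm and Its Finite-Time Behavior

### A. The RVSS-NLMS Algorithm

Let $\mathbf u_i=\mathbf x_i/\|\mathbf x_i\|$, $z_i=e_i/\|\mathbf x_i\|$, and $r_i=\sqrt{\delta_i}$. Equations (9), (10), and (46) of [1] read

$$\psi_i=[z_i]_{r_{i-1}},\qquad \hat{\mathbf w}_i=\hat{\mathbf w}_{i-1}+\psi_i\mathbf u_i,\qquad \delta_i=\alpha\delta_{i-1}+(1-\alpha)\psi_i^2, \tag{1}$$

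with $\alpha=1-1/(\kappa M)$. We call iteration $i$ a *hit* if $|z_i|<r_{i-1}$, in which case the full NLMS update is used. The number $q_i=1-\psi_i^2/\delta_{i-1}\in[0,1]$ is nonzero only at hits, and

$$\tilde{\mathbf w}_i=\tilde{\mathbf w}_{i-1}-\psi_i\mathbf u_i,\qquad \delta_i=\delta_{i-1}\Big(1-\frac{q_i}{\kappa M}\Big). \tag{2}$$

### B. The Delta Sequence Bounds the Misalignment

Fix $A\ge1$, a time $n$, and a failure probability $\varepsilon\in(0,1/2)$. Below, $\kappa_0$ and $C_0$ are sufficiently large constants that depend only on $A$. Define

$$N=n/\varepsilon,\qquad \ell=\log N,\qquad \mathcal L=(\kappa\ell)^{C_0}\,\varepsilon^{-C_0/\kappa}.$$

We make the following assumptions.

- **A1)** The input is $x_i=\sum_{k\ge0}g_k\xi_{i-k}$, where the $\xi_k$ are i.i.d. standard Gaussian and $|g_k|\le Ae^{-k/A}$. It has unit variance and power spectral density at least $1/A$.
- **A2)** The noise sequence $\{v_i\}$ is independent of $\{\xi_k\}$. It may be deterministic.
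- **A3)** $\kappa\ge\kappa_0$ and $n\ge M\ge(\kappa\ell)^{C_0}$. The initial values are deterministic, with $\delta_0>0$ and $\|\tilde{\mathbf w}_0\|^2\le AM\delta_0$.

After scaling, A1) covers white Gaussian inputs and all stable, invertible Gaussian ARMA inputs. If $\hat{\mathbf w}_0=\mathbf 0$ and the output power $\sigma_d^2$ is finite and positive, the rule $\delta_0=\sigma_d^2/M$ of [1] meets the condition on $\delta_0$. The algorithm uses neither $n$ nor $\varepsilon$. The factor $\mathcal L$ is polylogarithmic in $n$ for fixed $\kappa$ and $\varepsilon$. It is polylogarithmic in $n/\varepsilon$ if $\kappa$ is of order $\log(1/\varepsilon)$.

***Theorem 1:*** Under A1)–A3), with probability at least $1-\varepsilon$,

$$\|\tilde{\mathbf w}_i\|^2\le\mathcal L\,n\,\delta_i\qquad\text{for all } i\le n. \tag{3}$$

Thus no noise independent of the input can make the constraint collapse while the misalignment stays large. Some restriction like A2) is needed. A noise that enforces $e_i=0$ drives $\delta_i$ to zero and never moves the filter.

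### C. Transient and Steady-State Behavior

Progress requires that some noise samples can be small.

- **A4)** There are numbers $t\ge0$ and $p_i\in[0,1]$ such that, almost surely,
$$P\big[\,|v_i|\le s\ \big|\ v_1,\dots,v_{i-1}\big]\ge p_i\,\frac{s}{s+t}\qquad\text{for all } s>0.$$

Nothing is required of the samples with $p_i=0$.

***Theorem 2:*** Assume A1)–A4), and let $\beta=n^{-1}\sum_{i\le n}p_i>0$. With probability at least $1-\varepsilon$, (3) holds together with

$$\delta_n\le\frac{\mathcal L\,t^2M}{\beta^2n^2}+\delta_0\exp\Big(1-\frac{\beta^2n}{\mathcal LM}\Big), \tag{4}$$

and therefore

$$\|\tilde{\mathbf w}_n\|^2\le\mathcal L^2\,\frac{t^2M}{\beta^2n}+\mathcal L\,n\,\delta_0\exp\Big(1-\frac{\beta^2n}{\mathcal LM}\Big). \tag{5}$$

The main example is background noise plus an unmodeled disturbance.

***Corollary 1:*** Assume A1)–A3) and $v_i=b_i+\eta_i$. Let $\{b_i\}$ be zero-mean white Gaussian with power $\sigma_b^2\ge0$, and let $\{\eta_i\}$ be any fixed sequence with $|\eta_i|\le\sigma_b$ for $m\ge1$ of the indices $i\le n$. Then the conclusions of Theorem 2 hold with $t=\sigma_b$ and $\beta=m/(10n)$.

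*Proof:* If $|\eta_i|\le\sigma_b$ and $\sigma_b>0$, the density of $v_i$ exceeds $1/(20\sigma_b)$ on $[-\sigma_b,\sigma_b]$. So A4) holds with $p_i=1/10$ at these indices and $p_i=0$ elsewhere. The case $\sigma_b=0$ is immediate. □

For $\sigma_b=0$, only the geometric term of (5) remains. The other term is optimal up to the factor $\mathcal L^2$, even among batch estimators that know the noise law.

***Proposition 1:*** Assume A1), and let $t>0$ and $\beta\in(0,1]$. There is a noise satisfying A2) and A4), with all $p_i=\beta$, such that the following holds. For every estimator based on $n$ samples, there is a system with $\|\mathbf w\|^2\le3t^2M/(\beta^2n)$ whose squared estimation error is at least $c\,t^2M/(\beta^2n)$ with probability at least $1/2$. Here $c>0$ is an absolute constant.

This is the standard Gaussian example, also used in [4]. Appendix D verifies it for the delay line.

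## III. Analysis Over a Window

From now on, $c$ and $C$ denote positive constants that depend only on $A$, and $\Lambda$ denotes a quantity of the form $(\kappa\ell)^C$. All three may change from line to line. We choose $\kappa_0$ and $C_0$ last, so $M$ exceeds each of the finitely many $\Lambda$ that occur.

We may assume $g_k=0$ for $k>M$. Indeed, truncating and renormalizing $g$ changes the covariance matrix of the at most $Cn$ relevant input samples by at most $Ce^{-M/A}$ in norm. Both covariances are at least $c\mathbf I$, so Pinsker's inequality bounds the total variation distance by $C\sqrt n\,e^{-M/A}\le N^{-2}$. Write $\gamma_l=E[x_ix_{i-l}]$ and $\mathbf R=E[\mathbf x_i\mathbf x_i^T]$. Then $\sum_l(1+|l|)|\gamma_l|\le C$ and $c\mathbf I\preceq\mathbf R\preceq C\mathbf I$.

Let $B=2M$, and let $\mathcal F_a$ be generated by $\xi_k$ and $v_k$ for $k\le a$. The regressor $\mathbf x_i$ is independent of $\mathcal F_{i-B}$. We write $E_a$ and $P_a$ when conditioning on $\mathcal F_a$ *and on the entire noise sequence*. Where convenient, the filter is run past time $n$.

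### A. Good Windows

The *window at $a$* is the index set $(a,a+KB]$, where $K\ge4$ is a constant fixed in Appendix C. Within it, set

$$\boldsymbol\theta=\tilde{\mathbf w}_a,\qquad \sigma=\|\boldsymbol\theta\|,\qquad r=r_a,\qquad \rho=r\sqrt M.$$

Let $\mathbf U$ have rows $\mathbf u_i^T$, and let $\mathbf L$ be the strictly lower triangular part of $\mathbf U\mathbf U^T$. By (2),

$$\mathbf z=\mathbf z^0-\mathbf L\boldsymbol\psi,\qquad z_i^0=\frac{\mathbf x_i^T\boldsymbol\theta+v_i}{\|\mathbf x_i\|}. \tag{6}$$

Since $\mathbf I+\mathbf L+\mathbf L^T=\mathbf U\mathbf U^T\succeq0$, every vector $\mathbf b$ satisfies

$$\mathbf b^T\mathbf L\mathbf b\ge-\tfrac12\|\mathbf b\|^2. \tag{7}$$

The same holds for $\mathbf L^0$, the strictly lower triangular part of $(\gamma_{i-j})$. A subscript $H$ denotes the principal submatrix on an index set $H$.

Put $h_0=M/(\kappa\ell)^6$. The window is *good*, an event denoted by $\mathcal G$, if the following hold.

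- **G1)** $\big|\|\mathbf x_i\|-\sqrt M\big|\le C\sqrt\ell$ for $a\le i\le a+KB$.
- **G2)** For the same $i$, the Fourier transform of the vector $\mathbf x_i$ has modulus at most $C\sqrt{M\ell}$ at every frequency.
- **G3)** For every subset $H$ of the window with $|H|\le h_0$, the matrix $(\mathbf x_i^T\mathbf x_j/M-\gamma_{i-j})_{i,j\in H}$ has norm at most $1/(\kappa\ell)$.

The window is *nearly good* if these hold with doubled bounds. Let $\boldsymbol\xi$ collect the $\xi_k$ with $k$ in the window. The next two lemmas are proved in Appendix A.

***Lemma 1:*** $P[\mathcal G^c]\le N^{-10}$. With the past fixed, every $\boldsymbol\xi$ within distance $(\kappa\ell)^{-2}$ of $\mathcal G$ is nearly good.

Call $a$ *regular* if $P_a[\mathcal G^c]\le N^{-5}$. This depends only on the $\xi_k$ with $k\le a$. By Markov's inequality, with probability at least $1-2N^{-4}$, all the times $a=0,B,2B,\dots\le n$ are regular and have good windows.

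***Lemma 2:*** In a nearly good window:

(a) $\|\mathbf U\|+\|\mathbf L\|\le C\ell^2$, $\ \|\tilde{\mathbf w}_i-\boldsymbol\theta\|\le\Lambda\rho$, and $\delta_i\ge\delta_a/2$.

(b) $\|\mathbf L_H-\mathbf L^0_H\|\le C/\kappa$ whenever $|H|\le h_0$.

(c) Differentiate with respect to any subset of the entries of $\boldsymbol\xi$, and let $\mathbf C_i$ be the constant Jacobian of $\mathbf x_i$. In (6), hold fixed any vector $\boldsymbol\psi$ with entries in $[-r,r]$. If $|z_i|\le r$, the gradient of $z_i$ is within distance $\Lambda r$ of

$$\boldsymbol\phi_i=\mathbf C_i^T\boldsymbol\theta/\|\mathbf x_i\|.$$

### B. Hits Contract the Misalignment

Let $\omega_i=\sin(\pi(i-a-2B)/(2B))$ on $(a+2B,a+4B]$, and $\omega_i=0$ elsewhere. Over the windows $a=0,B,2B,\dots$, the weights $\omega_i^2$ sum to one at each $i>3B$. Let $h$ be the number of hits in $(a,a+4B]$, and define

$$h_\omega=\sum_{i\text{ a hit}}\omega_i^2,\qquad D=\sum_i\omega_i^2\,\psi_i\,\mathbf u_i^T\boldsymbol\theta.$$

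***Lemma 3:*** If $a$ is regular, then

$$E_a\Big[1_{\mathcal G}\Big\{D-\frac{\sigma^2}{M}\Big(c\,h_\omega-\frac{Ch}{\kappa}\Big)\Big\}\Big]\ge-\Lambda\rho^2-CN^{-5}\sigma^2. \tag{8}$$

The proof is in Appendix B. It is essential that $c$ and $C$ contain no logarithms, because this allows a constant $\kappa$.

### C. Small Noise Samples Shrink the Constraint

Let $S_a$ be the sum of the $q_i$ over the window, and $m_a$ the sum of the $p_i$ over its last $B$ indices.

***Lemma 4:*** If A4) holds and $a$ is regular, then

$$E[S_a\mid\mathcal F_a]\ge\frac{\mu_a}{\Lambda}-\frac1{N^2},\qquad\text{where }\ \mu_a=\frac{m_a\,\rho}{\sigma+\rho+t}. \tag{9}$$

The proof is in Appendix C.

## IV. Proof of Theorem 1

Let $n_*=\Lambda_*n$, where $\Lambda_*$ is a power of $\kappa\ell$ that is large compared with the other $\Lambda$ in this section. Those do not depend on $\Lambda_*$. Put $\nu=M/n_*\ge N^{-2}$, and define

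$$Q_i=\|\tilde{\mathbf w}_i\|^2+n_*\delta_i,\qquad y_i=\frac{\|\tilde{\mathbf w}_i\|^2}{Q_i},\qquad V_i=\log\frac{Q_i}{\delta_i},$$

$$f_i=-\frac{2\psi_i\mathbf u_i^T\tilde{\mathbf w}_{i-1}}{Q_{i-1}},\qquad J_i=\frac{y_i}{M}\,1\{i\text{ is a hit}\}.$$

Updating $\tilde{\mathbf w}$ increases $V$ by at most $f_i+\psi_i^2/Q_{i-1}$. Updating $\delta$ next increases it by $-\log(1-y_iq_i/(\kappa M))$. Hence

$$V_i-V_{i-1}\le f_i+\frac1{n_*}+\frac{2J_i}{\kappa}. \tag{10}$$

*Estimates in one window.* Take a good window, and write $Q=Q_a$ and $y=y_a$. Then $\rho^2\le\nu Q$ and $\rho\sigma\le\sqrt{\nu y}\,Q$. By Lemma 2(a) and (2),

$$|Q_i/Q-1|\le\Lambda\sqrt\nu+\frac{\#\{\text{hits in }(a,i]\}}{\kappa M}\le\frac12. \tag{11}$$

Consequently, throughout the window,

$$y_i\le4y+\Lambda\nu,\qquad y\le4y_i+\Lambda\nu. \tag{12}$$

We have $\mathbf u_i^T\tilde{\mathbf w}_{i-1}=\mathbf u_i^T\boldsymbol\theta-(\mathbf L\boldsymbol\psi)_i$. The Cauchy–Schwarz inequality gives $\sum|\psi_i\mathbf u_i^T\boldsymbol\theta|\le\Lambda\rho\sigma$ and $\sum|\psi_i(\mathbf L\boldsymbol\psi)_i|\le\Lambda\rho^2$. With (11) and $\Lambda\sqrt{\nu y}\le y+\Lambda^2\nu$, we obtain

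$$\sum_i|f_i|\le\Lambda\sqrt\nu\le1,\qquad \sum_i\omega_i^2f_i\le-\frac{2D}{Q}+\frac{yh}{\kappa M}+\Lambda\nu. \tag{13}$$

*A supermartingale.* Let $X_a=0$ if $a$ is not regular. Otherwise let

$$X_a=1_{\mathcal G}\Big\{\sum_i\omega_i^2\Big(f_i+\frac{4C_1+3}{\kappa}J_i\Big)-\frac{C_1}{\kappa}\sum_{a<i\le a+4B}J_i\Big\}.$$

For regular $a$, (8), (12), and (13) give

$$E_a[X_a]\le\frac yM\,E_a\Big[1_{\mathcal G}\Big\{\Big(\frac{16C_1+12}{\kappa}-2c\Big)h_\omega+\Big(C-\frac{C_1}4\Big)\frac h\kappa\Big\}\Big]+\Lambda\nu.$$

Choose $C_1=4(C+1)$ and then $\kappa_0$ large. This yields

$$E_a[X_a]\le-\frac{y\,E_a[1_{\mathcal G}h]}{\kappa M}+\Lambda\nu.$$

Also $|X_a|\le\Lambda\sqrt\nu+C\,1_{\mathcal G}\,yh/(\kappa M)$ and $yh\le8M$. So for $\kappa'=c\kappa$ with $c$ small enough,

$$|\kappa'X_a|\le1,\qquad \kappa'X_a^2\le\Lambda\nu+1_{\mathcal G}\frac{yh}{\kappa M}.$$

Since $e^x\le1+x+x^2$ for $|x|\le1$, it follows that

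$$E[e^{\kappa'X_a}\mid\mathcal F_a]\le1+\Lambda\nu\le1+M/n.$$

The variable $X_a$ is $\mathcal F_{a+KB}$-measurable. Split the times $a=kB\le n$ according to $k$ modulo $K$, and apply the maximal inequality for nonnegative supermartingales to each class. With probability at least $1-\varepsilon/4$, every partial sum of the $X_a$ is then at most $C(1+\log(1/\varepsilon))/\kappa$.

*Summation.* Suppose also that all windows are regular and good. Fix $j\le n$, and sum $X_a$ over $a\le j$. Each index lies in at most four of the intervals $(a,a+4B]$. The summed weights $\omega_i^2$ differ from the indicator of $[1,j]$ only within the first and last windows. By (13) and $J_i\le1/M$, these two windows contribute at most $C$. Thus

$$\sum_{i\le j}\Big(f_i+\frac{3J_i}\kappa\Big)\le\sum_{a\le j}X_a+C.$$

Insert this in (10), and use $V_0\le\log(n_*+AM)$:

$$V_j+\frac1\kappa\sum_{i\le j}J_i\le\log n_*+C+\frac C\kappa\log\frac1\varepsilon.$$

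Since $V_j\ge\log n_*$, we conclude that

$$\max_{j\le n}\frac{Q_j}{\delta_j}\le Cn_*\,\varepsilon^{-C/\kappa},\qquad \sum_{i\le n}J_i\le C(\kappa+\ell). \tag{14}$$

The first bound gives (3). The total failure probability, including the truncation of $g$, is less than $\varepsilon/2$. □

## V. Proof of Theorem 2

If $\beta^2n\le\mathcal LM$, then (4) follows from $\delta_n\le\delta_0$. Otherwise $\beta n\ge2KB$. We use the windows $a=0,B,\dots$ that end by time $n$, so that $\sum_am_a\ge\beta n/2$. Write $\sigma_a$ and $\rho_a$ for their values of $\sigma$ and $\rho$.

Let $\tau_a\in[0,1]$ be $\mathcal F_a$-measurable weights. A variable $Z\in[0,1]$ satisfies $E[e^{-Z}]\le e^{-E[Z]/2}$. Apply this conditionally to $Z=\tau_aS_a/(KB)$ along each of the $K$ classes of windows. Markov's inequality and Lemma 4 show that, except with probability $KN^{-2}$,

$$\sum_a\tau_a\mu_a\le\Lambda\Big(M+\sum_a\tau_aS_a\Big) \tag{15}$$

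whenever all $a$ are regular. We use (15) for three choices of weights, and work on the event that gave (14). The total failure probability stays below $\varepsilon$.

First take $\tau_a=1$. By (2), $\sum_aS_a\le K\kappa M\log(\delta_0/\delta_n)$, so

$$\sum_a\mu_a\le\Lambda M\Big(1+\log\frac{\delta_0}{\delta_n}\Big). \tag{16}$$

Next take $\tau_a=y_a$. By (12) and (14),

$$\sum_ay_aS_a\le4KM\sum_iJ_i+\Lambda\nu n\le\Lambda M,$$

and hence $\sum_ay_a\mu_a\le\Lambda M$. Now $\sigma_a^2/\rho_a^2=y_aQ_a/(M\delta_a)$ and $\sum_a\mu_a\le n$. So (14) gives

$$\sum_a\Big(1+\frac{\sigma_a^2}{\rho_a^2}\Big)\mu_a\le\Lambda\,\varepsilon^{-C/\kappa}\,n. \tag{17}$$

At least one of the following two cases occurs.

*Case 1: the windows with $\sigma_a+\rho_a\ge t$ have $\sum m_a\ge\beta n/4$.* For these windows, $m_a\le2(1+\sigma_a/\rho_a)\mu_a$. The Cauchy–Schwarz inequality, (16), and (17) give

$$\frac{\beta^2n^2}{16}\le8\sum_a\mu_a\sum_a\Big(1+\frac{\sigma_a^2}{\rho_a^2}\Big)\mu_a\le\Lambda\,\varepsilon^{-C/\kappa}Mn\Big(1+\log\frac{\delta_0}{\delta_n}\Big).$$

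So $\delta_n$ is at most the second term of (4).

*Case 2: the windows with $\sigma_a+\rho_a<t$ have $\sum m_a\ge\beta n/4$.* If $\sqrt{M\delta_n}<t/N$, then $\delta_n$ is at most the first term of (4). Otherwise use the weights $\tau_a=1\{t/N\le\rho_a\le t\}$.

The windows with $\tau_a=1$ cover an interval on which $\delta_i$ falls by a factor of at most $2N^2$. Hence $\sum_a\tau_aS_a\le\Lambda M$. Each window of Case 2 has $\tau_a=1$ and $\mu_a\ge m_a\sqrt{M\delta_n}/(2t)$. Therefore (15) gives

$$\frac{\beta n\sqrt{M\delta_n}}{8t}\le\Lambda M,$$

which again bounds $\delta_n$ by the first term of (4). □

## VI. Practical Considerations

The bound (3) does not involve the noise, so it can be used to choose among filters.

### A. Noise Without a Random Background

Suppose that $\{v_i\}$ is any fixed sequence with $m$ samples of magnitude at most $t$. Add independent white Gaussian dither of power $t^2$ to $d_i$. Under A1) and A3), Corollary 1 then gives the batch rate $t^2Mn/m^2$ of [4], up to $C\mathcal L^2$ and the transient, in one pass over a delay line.

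If $t$ is unknown, run one filter for each of $k$ candidate values, with a common initialization, and keep the one with the smallest $\delta_n$. By (3) and (4), it attains the best of the $k$ bounds with probability at least $1-k\varepsilon$.

### B. Nonstationary Control

In [1], changes in the system are handled by *ad hoc* tests, which must tell them apart from noise bursts. Theorem 1 gives a rule with a guarantee. It uses the intersection of confidence sets, an idea due to Lepski and to Goldenshluger and Nemirovski [13].

Let the system $\mathbf w_i$ be deterministic, with $\|\mathbf w_i\|\le W$. Fix a horizon $\bar n$, and compute $\ell$ and $\mathcal L$ with $n=\bar n$.

1. For each $j$ with $M\le2^j\le\bar n$, start a copy of (1) at every multiple of $2^j$, with $\hat{\mathbf w}=\mathbf 0$ and $\delta=W^2/M$. Discard it at age $4\cdot2^j$.
2. Give each copy of age $k\ge M$ the closed ball centered at its estimate with squared radius $\mathcal Lk\delta$, where $\delta$ is its current constraint.
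3. List these copies from youngest to oldest. Keep the longest initial part of the list whose balls intersect pairwise, and output the center of its smallest ball.

The cost is $O(M\log^2\bar n)$ per iteration.

***Corollary 2:*** Assume A1), A2), A4), $\kappa\ge\kappa_0$, and $M\ge(\kappa\ell)^{C_0}$. Fix a time $n\le\bar n$. Suppose the system was constant during the last $\Delta$ samples, where $4M\le\Delta\le n$. Suppose also that the $p_i$ sum to at least $\beta\Delta>0$ over the last $\lfloor\Delta/2\rfloor$ samples. With probability at least $1-5\varepsilon\log_2\bar n$, the squared misalignment of the output is at most

$$9\mathcal L^2\,\frac{t^2M}{\beta^2\Delta}+\frac{9\mathcal L\Delta W^2}{M}\exp\Big(1-\frac{\beta^2\Delta}{\mathcal LM}\Big). \tag{18}$$

*Proof:* At most $4\log_2\bar n$ copies are active. By Theorem 1 and a union bound, all the balls of age at most $\Delta$ contain $\mathbf w_n$, so all of them are kept.

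Choosing $j$ with $2^j\le\Delta/2<2^{j+1}$ shows that one of these copies has age in $(\Delta/2,\Delta]$. By (4), its squared radius $R_*^2$ is at most one ninth of (18). The selected ball meets this ball and is no larger. Its center is therefore within $3R_*$ of $\mathbf w_n$. □

The rule does not use $t$, $\beta$, or the times of the changes.

## VII. Conclusion

On a long Gaussian delay line, and under A1)–A3), the update constraint of the RVSS-NLMS algorithm bounds the misalignment for every noise independent of the input. Under A4), the same recursion gives a geometric transient and a near-minimax floor without knowing the noise level or the proportion of outliers.

The results have limits. We did not optimize the logarithmic factors, so the bounds describe scaling and are not numerical design rules. The constant $\kappa_0$ does not depend on $M$, $n$, or the noise, but we have not shown that it lies in the range from 1 to 6 used in [1]. Non-Gaussian inputs and gradually drifting systems are not covered.

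## Appendix A: Proof of Lemmas 1 and 2

We use the following result of Krahmer, Mendelson, and Rauhut [14, Theorem 4.1]. Let $\boldsymbol\Xi$ consist of $M$ fixed rows of an $n'\times n'$ circulant matrix generated by i.i.d. standard Gaussians. Let $\epsilon_1,\epsilon_2\in(0,1)$, and suppose

$$M\ge C\epsilon_1^{-2}\,s\,\max\{\log^2s\,\log^2n',\ \log(1/\epsilon_2)\}.$$

Then, with probability at least $1-\epsilon_2$, every $\mathbf b$ with at most $s$ nonzero entries satisfies $\big|\|\boldsymbol\Xi\mathbf b\|^2/M-\|\mathbf b\|^2\big|\le\epsilon_1\|\mathbf b\|^2$.

*Proof of Lemma 1:* The norm $\|\mathbf x_i\|$ is a $C$-Lipschitz function of the $\xi_k$ with second moment $M$, so Gaussian concentration gives G1).

At a fixed frequency, the transform in G2) is Gaussian with variance at most $CM$. By Bernstein's inequality for trigonometric polynomials, its supremum is at most twice its maximum over a grid of $CM$ points. A union bound gives G2).

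For G3), let $\boldsymbol\Xi$ have columns $(\xi_j,\dots,\xi_{j-M+1})^T$ for $a-M<j\le a+KB$. It is a column submatrix of a partial circulant matrix with $n'\le CM$. Apply the cited result with $s=\lceil2h_0\rceil$, $\epsilon_1=c/(\kappa\ell)$, and $\epsilon_2=N^{-11}$. By polarization, $\boldsymbol\Xi/\sqrt M$ preserves inner products of $h_0$-sparse unit vectors up to $\epsilon_1$.

For a unit vector $\mathbf b$ supported on $H$, we have $\sum_ib_i\mathbf x_i=\sum_kg_k\boldsymbol\Xi\mathbf b^{(k)}$, where $\mathbf b^{(k)}$ is $\mathbf b$ shifted by $k$. Expanding the square gives

$$\Big|\frac1M\Big\|\sum_ib_i\mathbf x_i\Big\|^2-\sum_{i,j}b_ib_j\gamma_{i-j}\Big|\le\epsilon_1\Big(\sum_k|g_k|\Big)^2,$$

which is G3).

Finally, moving $\boldsymbol\xi$ by $\epsilon\le(\kappa\ell)^{-2}$ moves each $\mathbf x_i$ by at most $C\epsilon$. Starting from a good point, the quantities in G1), G2), and G3) then change by at most $C\epsilon$, $C\sqrt M\epsilon$, and $C\epsilon$, respectively. □

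*Proof of Lemma 2:* Taking the strictly lower triangular part of a $k\times k$ matrix multiplies its norm by at most $\lceil\log_2k\rceil$. Indeed, dyadic splitting writes that part as a sum of $\lceil\log_2k\rceil$ matrices, each a direct sum of submatrices. This classical bound was applied to Kaczmarz iterations in [15].

(a) The matrix with rows $\mathbf x_i^T$ is a submatrix of the convolution with an input segment made of $2K+1$ regressors. By G2), its norm is at most $C\sqrt{M\ell}$. Hence $\|\mathbf U\|\le C\sqrt\ell$ and $\|\mathbf L\|\le C\ell^2$. The other claims follow from (2), $\|\boldsymbol\psi\|\le C\rho$, and $\kappa\ge4K$.

(b) By G1) and G3), $(\mathbf U\mathbf U^T)_H$ is within $C/(\kappa\ell)$ of $(\gamma_{i-j})_{i,j\in H}$. Take triangular parts.

(c) The gradient equals

$$\frac{\mathbf C_i^T\big(\boldsymbol\theta-\sum_{j<i}\psi_j\mathbf u_j-z_i\mathbf u_i\big)}{\|\mathbf x_i\|}-\sum_{j<i}\frac{\psi_j}{\|\mathbf x_j\|}\mathbf C_j^T\mathbf u_i+\sum_{j<i}\frac{\psi_jL_{ij}}{\|\mathbf x_j\|}\mathbf C_j^T\mathbf u_j.$$

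Since $\|\mathbf C_i\|\le C$, the first term is within $\Lambda r$ of $\boldsymbol\phi_i$. Up to reflections and a restriction of coordinates, the second is the convolution of $(\psi_j/\|\mathbf x_j\|)_j$ with $\mathbf u_i$ and with $g$. The first of these sequences has norm at most $Cr$, so G2) bounds the term by $Cr\sqrt\ell$. The third term has norm at most $CrM^{-1/2}\sum_j|L_{ij}|\le Cr\|\mathbf L\|$. □

## Appendix B: Proof of Lemma 3

In a nearly good window, $|D|\le\Lambda\rho\sigma$ and $h\le8M$. So (8) is immediate if $\sigma/\rho$ is at most a fixed power of $\kappa\ell$. We may therefore assume that $\sigma/\rho$ exceeds each such power needed below.

*Step 1: Many hits are unlikely.* Let $\lambda=(\kappa\ell)^6$. Let $n_0$ count the indices $i\in(a+B,a+4B]$ with $|\mathbf x_i^T\boldsymbol\theta+v_i|<2\lambda\rho$. These regressors are independent of $\mathcal F_a$.

Extend $\boldsymbol\theta$ by zeros, and let $\mathsf S$ be the shift by $l\ge1$ taps. For $k=\lceil M/l\rceil$, the sequences $\boldsymbol\theta$ and $(\mp\mathsf S)^k\boldsymbol\theta$ have disjoint supports. Telescoping their difference gives

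$$\sqrt2\,\sigma\le k\,\|\boldsymbol\theta\pm\mathsf S\boldsymbol\theta\|.$$

So if $|i-j|>h_0/8$, the lower bound on the spectrum shows that both $\mathbf x_i^T\boldsymbol\theta\pm\mathbf x_j^T\boldsymbol\theta$ have variance at least $\sigma^2/\Lambda$. This sum and difference are independent Gaussians. The joint density of $(\mathbf x_i^T\boldsymbol\theta,\mathbf x_j^T\boldsymbol\theta)$ is thus at most $\Lambda/\sigma^2$, and both indices are counted with probability at most $\Lambda\rho^2/\sigma^2$.

If $n_0>h_0/2$, at least $h_0^2/16$ such ordered pairs are counted, out of at most $9B^2$. For the closed set $\mathcal E=\mathcal G\cap\{n_0\le h_0/2\}$, Markov's inequality gives

$$P_a[\mathcal E^c]\le\Lambda\rho^2/\sigma^2+N^{-5}. \tag{19}$$

Define the cutoff

$$\chi=\max\{0,\ 1-(\sigma/\rho)\operatorname{dist}(\boldsymbol\xi,\mathcal E)\}.$$

On its support, the window is nearly good. Each $\mathbf x_i^T\boldsymbol\theta$ is within $C\rho$ of its value at a nearest point of $\mathcal E$. So at most $h_0/2$ of the above indices have $|\mathbf x_i^T\boldsymbol\theta+v_i|<\lambda\rho$.

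By (6), any other hit in that range has $|(\mathbf L\boldsymbol\psi)_i|\ge\lambda r/4$. There are at most $C\ell^4M/\lambda^2\le h_0/2$ of these. Hence, on the support of $\chi$, the set $H$ of hits in $(a+B,a+4B]$ satisfies $|H|\le h_0$.

*Step 2: Integration by parts.* Let $\nabla$ be the gradient in the $\xi_k$ with $a+B<k\le a+4B$. If $\omega_i\ne0$, then $\mathbf x_i$ depends only on these variables, and $\mathbf C_i\mathbf C_i^T=\mathbf R$. For a bounded Lipschitz function $F$ and $s>0$, Gaussian integration by parts gives

$$E_a\big[Fe^{-s\|\mathbf x_i\|^2}\mathbf x_i^T\boldsymbol\theta\big]=E_a\big[e^{-s\|\mathbf x_i\|^2}\,\nabla F^T\mathbf C_i^T(\mathbf I+2s\mathbf R)^{-1}\boldsymbol\theta\big].$$

Integrating against $(\pi s)^{-1/2}ds$ yields the exact identity

$$E_a[F\,\mathbf u_i^T\boldsymbol\theta]=E_a[\boldsymbol\zeta_i^T\nabla F],\qquad \boldsymbol\zeta_i=\int_0^\infty\frac{e^{-s\|\mathbf x_i\|^2}}{\sqrt{\pi s}}\,\mathbf C_i^T(\mathbf I+2s\mathbf R)^{-1}\boldsymbol\theta\,ds. \tag{20}$$

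We have $\|(\mathbf I+2s\mathbf R)^{-1}-\mathbf I\|\le Cs$. So in a nearly good window, for these $i$,

$$\|\boldsymbol\zeta_i-\boldsymbol\phi_i\|\le C\sigma M^{-3/2},\qquad c\sigma^2/M\le\|\boldsymbol\phi_i\|^2\le C\sigma^2/M. \tag{21}$$

The upper bound on $\|\boldsymbol\phi_i\|$ holds for every $i$ in the window.

*Step 3: Differentiating the recursion.* On the support of $\chi$, the recursion is locally Lipschitz in $\boldsymbol\xi$, and the following statements hold almost everywhere. The iterations up to $a+B$ have zero gradient. At a hit, $\nabla\psi_i=\nabla z_i$. Since $r_i\ge\sqrt\alpha\,r_{i-1}$ and $r_i\ge|\psi_i|$, equation (1) gives at a hit

$$\|\nabla r_i\|\le\|\nabla r_{i-1}\|+\frac{\|\nabla\psi_i\|}{\kappa M}.$$

At any other iteration, $\nabla\psi_i=\pm\nabla r_{i-1}$ and $\nabla r_i=\nabla r_{i-1}$.

Let $\mathbf Z$ have rows $\nabla\psi_i^T$ for $i\in H$, and let $\mathbf Z'$ have these rows for the other $i\in(a+B,a+4B]$. Each row of $\mathbf Z'$ has norm at most $\sqrt{|H|}\,\|\mathbf Z\|_F/(\kappa M)$. Therefore

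$$\|\mathbf Z'\|_F\le\frac C\kappa\sqrt{|H|/M}\ \|\mathbf Z\|_F. \tag{22}$$

Let $\boldsymbol\Phi$ have rows $\boldsymbol\phi_i^T$ for $i\in H$, and put $\sigma_H=\sigma\sqrt{|H|/M}$. Then $\|\boldsymbol\Phi\|_F\le C\sigma_H$. Differentiating (6) and using Lemma 2(c),

$$\|(\mathbf I+\mathbf L_H)\mathbf Z-\boldsymbol\Phi\|_F\le\Lambda r\sqrt{|H|}+\|\mathbf L\|\,\|\mathbf Z'\|_F\le\frac C\kappa\big(\sigma_H+\|\mathbf Z\|_F\big).$$

Here we used $\Lambda\rho\le\sigma/\kappa$ and $\|\mathbf L\|\sqrt{h_0/M}\le C$. By Lemma 2(b), the last bound also holds with $\mathbf L_H^0$ in place of $\mathbf L_H$.

Let $\boldsymbol\Gamma=(\mathbf I+\mathbf L_H^0)^{-1}$. Inequality (7) and $\|\mathbf L_H^0\|\le C$ give

$$\|\boldsymbol\Gamma\|\le2,\qquad \mathbf b^T\boldsymbol\Gamma\mathbf b\ge\tfrac12\|\boldsymbol\Gamma\mathbf b\|^2\ge c\|\mathbf b\|^2. \tag{23}$$

For large $\kappa_0$, it follows that

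$$\|\mathbf Z\|_F\le C\sigma_H,\qquad \|\mathbf Z-\boldsymbol\Gamma\boldsymbol\Phi\|_F\le C\sigma_H/\kappa. \tag{24}$$

*Step 4: Positivity.* Let $\boldsymbol\Omega=\operatorname{diag}(\omega_i)_{i\in H}$. Since $|\omega_i-\omega_j|\le C|i-j|/M$ and $\sum_l|l\gamma_l|\le C$,

$$\|\boldsymbol\Omega\boldsymbol\Gamma-\boldsymbol\Gamma\boldsymbol\Omega\|=\|\boldsymbol\Gamma(\mathbf L_H^0\boldsymbol\Omega-\boldsymbol\Omega\mathbf L_H^0)\boldsymbol\Gamma\|\le C/M.$$

Consider $\sum_i\omega_i^2\boldsymbol\zeta_i^T\nabla\psi_i$. By (21), (22), and (24), the indices outside $H$ contribute at most $C\sigma\|\mathbf Z'\|_F\le C\sigma_H^2/\kappa$ in absolute value. For the indices in $H$, use (21), (24), and the commutator bound, and then (23). This gives

$$\sum_i\omega_i^2\boldsymbol\zeta_i^T\nabla\psi_i\ge\langle\boldsymbol\Omega\boldsymbol\Phi,\boldsymbol\Gamma\boldsymbol\Omega\boldsymbol\Phi\rangle-\frac{C\sigma_H^2}\kappa\ge\frac{\sigma^2}M\Big(c\,h_\omega-\frac{Ch}\kappa\Big). \tag{25}$$

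Now apply (20) to $F=\chi\psi_i$, which is bounded and has bounded gradient by Step 3. Sum with the weights $\omega_i^2$. The terms containing $\nabla\chi$ vanish almost everywhere on $\mathcal E$. Elsewhere their sum is at most $CM\cdot r\cdot(\sigma/\sqrt M)\cdot(\sigma/\rho)=C\sigma^2$ in absolute value. So (25) gives

$$E_a\Big[\chi\Big\{D-\frac{\sigma^2}M\Big(c\,h_\omega-\frac{Ch}\kappa\Big)\Big\}\Big]\ge-C\sigma^2P_a[\mathcal E^c].$$

The expression in braces is bounded by $C\sigma^2$ in absolute value in a nearly good window, and $\chi=1_{\mathcal G}$ on $\mathcal E$. Replacing $\chi$ by $1_{\mathcal G}$ therefore costs at most another $C\sigma^2P_a[\mathcal E^c]$. Then (19) gives (8). □

## Appendix C: Proof of Lemma 4

We show that a small $E_a[S_a]$ makes the signs of the updates almost deterministic. We then show that the sign at a small noise sample cannot be deterministic.

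*Step 1: A reference recursion.* Define recursively

$$\mathbf z^\circ=\mathbf z^0-\mathbf L\boldsymbol\psi^\circ,\qquad \boldsymbol\psi^\circ=[\tfrac32\mathbf z^\circ]_r,$$

and let $H^\circ=\{i:|z_i^\circ|<2r/3\}$. We claim that in a nearly good window

$$|H^\circ|\le\Lambda S_a. \tag{26}$$

By (2), $r-|\psi_i|\le r\big(q_i+S_a/(\kappa M)\big)$. Since $S_a\le KB$, this gives

$$\sum_i(r-|\psi_i|)^2\le Cr^2S_a.$$

The vector $\boldsymbol\psi'=[\frac32\mathbf z]_r$ satisfies $|\psi_i'-\psi_i|\le r-|\psi_i|$. Put $\mathbf b=\boldsymbol\psi'-\boldsymbol\psi^\circ$. The map $z\mapsto[\frac32z]_r$ is nondecreasing and $\frac32$-Lipschitz, so (7) gives

$$\tfrac23\|\mathbf b\|^2\le\mathbf b^T(\mathbf z-\mathbf z^\circ)=-\mathbf b^T\mathbf L\mathbf b-\mathbf b^T\mathbf L(\boldsymbol\psi-\boldsymbol\psi')\le\tfrac12\|\mathbf b\|^2+\Lambda r\sqrt{S_a}\,\|\mathbf b\|.$$

Thus $\|\mathbf b\|\le\Lambda r\sqrt{S_a}$ and $\|\mathbf z-\mathbf z^\circ\|^2\le\Lambda r^2S_a$. Every $i\in H^\circ$ has either $|z_i-z_i^\circ|\ge r/6$ or $r-|\psi_i|\ge r/6$. This proves (26).

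*Step 2: Almost deterministic signs.* Here $\nabla$ is the gradient in all of $\boldsymbol\xi$. Almost everywhere, $\nabla\psi_i^\circ=\mathbf 0$ for $i\notin H^\circ$. Let $\mathbf Z^\circ$ have rows $(\nabla\psi_i^\circ)^T$ for $i\in H^\circ$.

By Lemma 2(c), every row of $(\frac23\mathbf I+\mathbf L_{H^\circ})\mathbf Z^\circ$ has norm at most $\Lambda(\sigma+\rho)/\sqrt M$. By (7), the inverse of $\frac23\mathbf I+\mathbf L_{H^\circ}$ has norm at most $6$. So in a nearly good window, (26) gives

$$\frac1r\sum_i\|\nabla\psi_i^\circ\|\le\frac{\sqrt{|H^\circ|}}r\|\mathbf Z^\circ\|_F\le\Lambda\Big(1+\frac\sigma\rho\Big)S_a.$$

Define

$$\chi=\max\{0,\ 1-M\operatorname{dist}(\boldsymbol\xi,\mathcal G)\},\qquad F_i=\frac{\chi\psi_i^\circ}r,\qquad \Theta=\Big(1+\frac\sigma\rho\Big)E_a[S_a]+\frac1{N^2}.$$

The Gaussian $L_1$ Poincaré inequality [16] states that $E|F-E[F]|\le\sqrt{\pi/2}\,E\|\nabla F\|$ for a Lipschitz function $F$ of a standard Gaussian vector. Since $E_a\|\nabla\chi\|\le MN^{-5}$, it gives

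$$\sum_iE_a\big|F_i-E_a[F_i]\big|\le\Lambda\Theta.$$

By (26), we also have $\sum_iE_a[1-|F_i|]\le\Lambda\Theta$.

Let $s_i\in\{-1,1\}$ be the sign of $E_a[F_i]$, with ties broken arbitrarily. These signs are deterministic under $P_a$, and

$$E_a|F_i-s_i|\le2E_a\big|F_i-E_a[F_i]\big|+E_a[1-|F_i|].$$

Hence $E_a[1_{\mathcal G}\|\boldsymbol\psi^\circ-r\mathbf s\|^2]\le\Lambda r^2\Theta$.

Define $\mathbf z^*=\mathbf z^0-r\mathbf L\mathbf s$. Then $\mathbf z^*-\mathbf z^\circ=\mathbf L(\boldsymbol\psi^\circ-r\mathbf s)$, so on $\mathcal G$,

$$\|[\tfrac32\mathbf z^*]_r-r\mathbf s\|\le\Lambda\|\boldsymbol\psi^\circ-r\mathbf s\|.$$

Each index with $s_iz_i^*\le0$ contributes at least $r^2$ to the square of the left side. We conclude that

$$\sum_iP_a[\mathcal G,\ s_iz_i^*\le0]\le\Lambda\Theta. \tag{27}$$

*Step 3: Small noise samples have random signs.* Let $\mathcal I$ be the set of those $i$ among the last $B$ indices of the window for which $|v_i|\le(\sigma+\rho)/\Lambda_1$. Here $\Lambda_1$ is a power of $\kappa\ell$ chosen below. We claim that

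$$P_a[\mathcal G,\ s_iz_i^*\le0]\ge1/200\qquad\text{for } i\in\mathcal I. \tag{28}$$

In this step, the constants $c$, $C$, $c_1$, $c_2$, and $C_2$ do not depend on $K$. Write $\|\mathbf x_i\|z_i^*=\mathbf x_i^T\boldsymbol\theta'+v_i-Y$, where

$$\boldsymbol\theta'=\boldsymbol\theta-r\sum_{a<j\le i-B}s_j\mathbf u_j,\qquad Y=r\sum_{i-B<j<i}s_j\frac{\mathbf x_i^T\mathbf x_j}{\|\mathbf x_j\|}.$$

We first bound $Y$. All its regressors are independent of $\mathcal F_a$. The sum $\sum_js_j\mathbf x_i^T\mathbf x_j$ is a quadratic form in the input with at most $BM$ nonzero coefficients, each equal to $\pm1$. Its mean is at most $CM$ in absolute value, and its variance is at most $CM^2$. Moreover,

$$E[(\mathbf x_i^T\mathbf x_j)^2]\le M^2\gamma_{i-j}^2+CM,\qquad E\big[(\|\mathbf x_j\|^{-1}-M^{-1/2})^2\big]\le CM^{-2}.$$

The second bound follows from $E[(\|\mathbf x_j\|-\sqrt M)^4]\le C$ and $E\|\mathbf x_j\|^{-4}\le CM^{-2}$. Replace $\|\mathbf x_j\|$ by $\sqrt M$ in $Y$, and bound the difference termwise by the Cauchy–Schwarz inequality. This gives $E_a|Y|\le C\rho$, so for some $C_2$,

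$$P_a[|Y|>C_2\rho]\le1/200. \tag{29}$$

Next we bound $\|\boldsymbol\theta'\|$ from below. On $\mathcal G$, by G1) and Lemma 2(a), $\boldsymbol\theta'$ is within $\Lambda r$ of the conditionally Gaussian vector

$$\boldsymbol\theta''=\boldsymbol\theta-\frac r{\sqrt M}\sum_{a<j\le i-B}s_j\mathbf x_j.$$

Each coordinate of $\sum_js_j\mathbf x_j$ is a linear combination of the $\xi_k$. By the lower bound on the spectrum, its squared coefficients sum to at least $c(K-2)B$. At most $B$ nonzero coefficients have $k\le a$, and each is bounded by $C$. For large $K$, the conditional variance of each coordinate is therefore at least $cKB$, and $E_a\|\boldsymbol\theta''\|^2\ge cK\rho^2$.

A Gaussian vector with any mean satisfies $E\|\boldsymbol\theta''\|^4\le3(E\|\boldsymbol\theta''\|^2)^2$. By the Paley–Zygmund inequality, $\|\boldsymbol\theta''\|^2$ is at least half its mean with probability at least $1/12$. Since $\Lambda r$ is negligible compared with $\rho$, we get for some $c_1$

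$$P_a\big[\|\boldsymbol\theta'\|\ge c_1\sqrt K\rho\big]\ge1/13. \tag{30}$$

The regressor $\mathbf x_i$ is independent of $\boldsymbol\theta'$. So, given $\boldsymbol\theta'$, the inequality $-s_i\mathbf x_i^T\boldsymbol\theta'\ge c_2\|\boldsymbol\theta'\|$ holds with probability at least $0.15$. This inequality, the event in (30), the bound $|Y|\le C_2\rho$, and $\mathcal G$ hold together with probability at least

$$\frac{0.15}{13}-\frac1{200}-N^{-5}\ge\frac1{200}.$$

On their intersection, $\sigma+\rho\le\|\boldsymbol\theta'\|+\Lambda\rho\le\Lambda\|\boldsymbol\theta'\|$. A suitable $\Lambda_1$ therefore ensures $|v_i|\le c_2\|\boldsymbol\theta'\|/2$. Then

$$-s_i\|\mathbf x_i\|z_i^*\ge\big(\tfrac12c_1c_2\sqrt K-C_2\big)\rho\ge0,$$

once $K$ is a large enough constant. This fixes $K$ and proves (28).

*Step 4: Averaging over the noise.* By (27) and (28), $|\mathcal I|\le\Lambda\Theta$. Hence

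$$E_a[S_a]\ge\frac{|\mathcal I|\,\rho}{\Lambda(\sigma+\rho)}-\frac1{N^2}.$$

The threshold that defines $\mathcal I$ is $\mathcal F_a$-measurable. So A2) and A4) give

$$E\big[|\mathcal I|\ \big|\ \mathcal F_a\big]\ge\frac{m_a(\sigma+\rho)}{\Lambda_1(\sigma+\rho+t)},$$

and (9) follows. □

## Appendix D: Proof of Proposition 1

Take zero-mean white Gaussian noise with standard deviation $\sigma_v=t/(2\beta)$. The function $s\mapsto P[|v_i|>s]$ is log-concave. It is therefore at most $\exp(-\sqrt{2/\pi}\,s/\sigma_v)\le2\sigma_v/(s+2\sigma_v)$. Hence

$$P[|v_i|\le s]\ge\frac s{s+t/\beta}\ge\frac{\beta s}{s+t},$$

which is A4).

Draw $\mathbf w$ from $\mathcal N(\mathbf 0,\sigma_v^2\mathbf I/n)$. The posterior is Gaussian with precision matrix $(n\mathbf I+\sum_i\mathbf x_i\mathbf x_i^T)/\sigma_v^2$. With probability at least $0.9$, its trace is at most $11nM/\sigma_v^2$. In that case, at least $M/2$ of its eigenvalues are at most $22n/\sigma_v^2$.

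Among balls of a given radius, a Gaussian law gives the most mass to the one centered at its mean. So the squared error of any estimator then stochastically dominates $\sigma_v^2/(22n)$ times a chi-square variable with $\lceil M/2\rceil$ degrees of freedom. This is at least $c\,\sigma_v^2M/n$ with probability at least $0.9$.

Finally, $\|\mathbf w\|^2\le10\sigma_v^2M/n$ with probability at least $0.9$. The three events hold together with probability at least $0.7$. Averaging over the prior gives the required system. □
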